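\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\whM}{\widehat M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}

\title{Black-box Selective Inference When the Analyst Remembers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box methods for conditional selective inference run the selection procedure again on other datasets. They fail if the procedure remembers its earlier runs, as a human analyst does. We address this problem for Gaussian data with known covariance and a list of $k$ candidate linear targets fixed in advance. A trusted curator shows the analyst the real data among decoys, at most six datasets on average. The resulting interval has finite-sample coverage conditional on the model chosen on the real data, whatever the analyst remembers or intends. If she repeats her choice on the last two decoys, its half-length is at most $\sqrt{2\log(4k/\alpha)}$ standard errors. We then prove that this Bonferroni-type width is the price of memory. For $k$ orthogonal targets, with many models per target, and protocols that show at most $B$ datasets, $4\le B=e^{o(k)}$, the minimax half-length over stable selection rules is $(1+o(1))\sqrt{2\log(k/\log B)}$. For such rules, three runs give intervals of bounded length if the absence of memory can be assumed. Without that assumption, the number of runs needed is exponential in $k$.
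\end{abstract}

\section{Introduction}

When the data decide which parameter is reported, the usual confidence intervals lose their coverage. Conditional selective inference restores it by requiring coverage given the selected model \citep{fithian2014,lee2016}. This requires some knowledge of what would have been selected had the data been different.

Black-box methods obtain that knowledge by experiment. \citet{markovic2019} rerun the selection on data perturbed along a line. \citet{liu2023} rerun it on bootstrap samples and learn the selection probability with a neural network. Later work uses transport maps \citep{liu2025}, pseudo-marginal sampling \citep{he2026}, and replay of analysis agents \citep{replay2027}; see \citet{neufeld2026} for a review. The logic of a rerun is that it samples the same mechanism that acted on the real data. For this reason \citet[Section 3]{liu2023} exclude choices made by a researcher's judgment. A researcher can be shown another dataset, but she cannot forget the previous one.

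Two kinds of method do apply to such an analyst. Simultaneous intervals \citep{berk2013} allow any selection from a fixed list of targets, but their coverage is unconditional, and given a particular selection it can be zero. The leakage bound of \citet{banerjee2026} also needs no description of the rule, but it controls coverage on average over selections. Splitting and randomization \citep{tian2018,bi2020,rasines2023,leiner2025} give conditional coverage, but the model is then chosen on partial or noisy data. To our knowledge, no nontrivial procedure was known that gives coverage conditional on the model that an analyst with memory chooses on the real data.

We construct one, and determine its optimal length. The idea is as follows. Let $Y\sim\N(\theta,I)$ and suppose that the analyst selects the target $\vartheta=\eta^\top\theta$, where $\|\eta\|=1$ and $\hat\vartheta=\eta^\top Y$. We next show her the decoy $Y+x\eta$. We arrange that the same sequence of datasets would have appeared, with relative probability $\lambda$, had the decoy been the real data. Then, even if she knows $\theta$, her odds that the decoy is real are
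\[
\lambda\exp\{x(\vartheta-\hat\vartheta)-x^2/2\}.
\]
These odds are large exactly when $\hat\vartheta$ is far from $\vartheta$ in the direction opposite to the shift. So an analyst who repeats her choice on the decoy cannot make it mainly on misleading data. The curator must commit to a direction before hearing her choice, so $\lambda$ is of order $1/k$. This is the source of the width $\sqrt{2\log k}$.

Hiding real data among decoys is the basis of the lineup protocol of \citet{buja2009}, and secret offsets are used in blind analysis \citep{maccoun2015}. Placing the true round at a secret geometric time is a device from rational secret sharing \citep{halpern2004}. Our statistic is a likelihood-ratio mixture in the sense of \citet{robbins1970}, used as an e-value \citep{vovk2021}, and its shifts lie on the line used by \citet{lee2016} and \citet{markovic2019}. The lower bound uses the Poisson representation of \citet{li2018}.

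The paper is organized as follows. Section~\ref{sec:problem} defines analysts and protocols and gives the method. Section~\ref{sec:decoys} explains how to choose the decoys, including with a learned selection probability. Section~\ref{sec:theory} contains the main results, all for Gaussian data with known covariance and a fixed list of targets. Theorem~\ref{thm:valid} gives conditional coverage for every analyst. Theorem~\ref{thm:poly} shows that, for memoryless rules with convex selection regions and data not too near the boundary, the length is within a constant factor of the truncated normal interval at a Bonferroni-corrected level. Theorem~\ref{thm:minimax} finds the minimax length, with its constant, over all interactive protocols when the targets are orthogonal and many models share each target. Section~\ref{sec:app} describes applications. Proofs are in the appendix.

\section{Problem formulation}
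\label{sec:problem}

Memory is present in several kinds of selection:
\begin{itemize}
\item \textbf{Judgment.} A committee picks a treatment, or a statistician picks a regression after looking at plots.
\item \textbf{Software with state.} An agent or pipeline keeps its context, notes or tuning from one run to the next.
\item \textbf{Interested parties.} An analyst who wants a particular result behaves differently once she suspects that a run is an audit.
\end{itemize}

Let $Y\sim\N(\theta,I_d)$; a known covariance is removed by whitening. Fix unit vectors $\eta_1,\dots,\eta_k$. Each model $m$ in a countable set $\mathcal M$ has an index $i(m)\le k$, and its target is $\vartheta_m=\eta_{i(m)}^\top\theta$. We write $\varphi$ for the standard normal density in any dimension and $\bar\Phi$ for the normal upper tail.

An \emph{analyst} is shown datasets $y_1,y_2,\ldots\in\R^d$, called \emph{displays}, and answers each with a model before seeing the next. Her $b$-th answer is any measurable function of $y_1,\dots,y_b$ and a private random seed. She follows a \emph{memoryless rule} $f$ if that answer is always $f(y_b)$.

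A \emph{protocol} is run by a curator who holds $Y$ and does not know $\theta$. He chooses each display using $Y$, his own randomness and the earlier answers. He must eventually stop and designate a display that equals $Y$. The answer to that display is the selected model $\whM$, and he reports a set $C\subseteq\R$. The protocol is \emph{valid} if, for every analyst, every $\theta$ and every $m$,
\begin{equation}\label{eq:valid}
\PP_\theta(\whM=m,\ \vartheta_m\notin C)\le\alpha\,\PP_\theta(\whM=m).
\end{equation}

\subsection{The proposed method}
\label{sec:method}

The method has three inputs. The first is a finite set $\cX$ of nonzero shifts. The second is a probability $\nu(l,x\mid y)$ on $\{1,\dots,k\}\times\cX$ for each $y\in\R^d$. The third is a distribution $(q_r)$ whose support is an initial segment of $\{0,1,2,\dots\}$. The default is $q_r=(1-\ep)\ep^r$.

\begin{enumerate}
\item In secret, draw $r\sim q$ and put $X_r=Y$. For $n=r,\dots,1$, draw $(l_n,x_n)\sim\nu(\cdot\mid X_n)$ and put $X_{n-1}=X_n-x_n\eta_{l_n}$.
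\item Display $X_0$ and call the answer $M_0$.
\item For $n=0,\dots,r$:
\begin{enumerate}
\item If $q_{n+1}>0$, display the decoys $X_n+x\eta_{i(M_n)}$, $x\in\cX$, in a fixed order.
\item If $n<r$ and $l_{n+1}=i(M_n)$, then $X_{n+1}$ is the decoy with $x=x_{n+1}$, and $M_{n+1}$ is the answer already given to it. If $n<r$ and $l_{n+1}\ne i(M_n)$, display $X_{n+1}$ and call the answer $M_{n+1}$.
\end{enumerate}
\item Put $\whM=M_r$, $i=i(\whM)$ and $\hat\vartheta=\eta_i^\top Y$. Let $\cR$ be the set of shifts whose decoy in round $r$ received the answer $\whM$. Report $C=\{\vartheta:\cE(\vartheta)<1/\alpha\}$, where
\begin{equation}\label{eq:evalue}
\cE(\vartheta)=\frac{q_{r+1}}{q_r}\sum_{x\in\cR}\nu(i,x\mid Y+x\eta_i)\,\exp\{x(\vartheta-\hat\vartheta)-x^2/2\}.
\end{equation}
\end{enumerate}

Since $\cE$ is convex, $C$ is an interval. Each repeated answer bounds it on one side: for $x\in\cR$ and $\vartheta\in C$,
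\begin{equation}\label{eq:end}
\operatorname{sign}(x)\,(\vartheta-\hat\vartheta)<\frac{|x|}{2}+\frac1{|x|}\log\frac{q_r}{\alpha\,q_{r+1}\,\nu(i,x\mid Y+x\eta_i)}.
\end{equation}
With the default $q$, the expected number of displays is at most $(1+|\cX|)/(1-\ep)$.

\subsection{A first example --- drop-the-losers design}

Let $Y$ hold the standardized first-stage means of $k$ treatments, one of which a committee will carry forward \citep{sampson2005}. Suppose that the committee sees the real data, picks the leader, and then names the same treatment on every bootstrap sample. All training labels in the method of \citet{liu2023} equal one, so the learned selection probability is constant and the naive interval is returned. With $k=50$ and equal means, that $90\%$ interval covers with probability about $0.95^{50}=0.08$.

Now use the method above with $\ep=1/2$, uniform $\nu$ and $\cX=\{\pm\Delta\}$, where $\Delta=\sqrt{2\log(4k/\alpha)}=3.90$ for $\alpha=0.1$. The same committee receives an interval inside $\hat\vartheta\pm3.90$, and coverage given its choice is at least $90\%$. The Bonferroni interval, which has no conditional guarantee, is $\hat\vartheta\pm3.09$. If the committee changes its choice on the lower decoy, the lower endpoint is $-\infty$. Section~\ref{sec:shifts} softens this.

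\subsection{Show less}

The committee in the example commits to its first answer, so the later displays tell the curator nothing. One may then omit them. The result is a randomization scheme that usually adds no noise at all.

\begin{proposition}\label{prop:one}
Let $Y\sim\N(\theta,I_d)$. Draw $X_0$ as in Step 1, with the default $q$, uniform $\nu$, $\cX=\{\pm\Delta\}$ and $\Delta=\sqrt{2\log(2k/(\alpha\ep))}$. Then $\PP(X_0=Y)\ge1-\ep$, and for every $\theta$,
\[
\PP_\theta\Big(\max_{l\le k}|\eta_l^\top(Y-\theta)|\ge\Delta\ \Big|\ X_0\Big)\le\alpha\quad\text{a.s.}
\]
\end{proposition}

These simultaneous intervals remain valid conditional on everything the analyst has seen. The cost is that, with probability at most $\ep$, her model was chosen on perturbed data. In the rest of the paper we require the model chosen on the real data.

\section{Choosing the decoys}
\label{sec:decoys}

\subsection{Several shifts}
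\label{sec:shifts}

Near the boundary of a selection region, a large shift changes the answer. For an integer $J\ge1$, put $\Lambda=\max\{8,\log(4kJ/\alpha)\}$ and use
\begin{equation}\label{eq:dyadic}
\Delta=\sqrt{2\Lambda},\qquad \cX=\{\pm2^{-j}\Delta:0\le j<J\},\qquad \nu\text{ uniform},\qquad \ep=1/2 .
\end{equation}
This takes at most $4J+2$ displays on average. The endpoints move outward gradually as the boundary approaches.

\subsection{Learning the selection probability}

Before Step 1, the curator may show synthetic datasets that are independent of $Y$, and fit a classifier $\hat\pi(l\mid y)$ for the target that the analyst picks. He then takes $\nu(l,x\mid y)=\hat\pi(l\mid y)/|\cX|$. In \eqref{eq:end}, the term $\log k$ is replaced by $-\log\hat\pi(i\mid Y+x\eta_i)$, the cross-entropy loss of the classifier at the decoy. The training stage is independent of $Y$ and can be conditioned on, so Theorem~\ref{thm:valid} still applies. In \citet{liu2023}, coverage rests on the accuracy of the learned probability. Here its accuracy affects only the length.

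\subsection{Large lineups}
\label{sec:lineup}

With many displays, the curator can hide several directions at once. Fix $L\in\{1,\dots,k\}$, and put $\lambda=L/(40k)$ and $\Delta_L=\sqrt{2\log(1/(\alpha\lambda))}$. Draw independent $\xi_1,\dots,\xi_k$, each equal to $1$ or $-1$ with probability $\lambda$ apiece and to $0$ otherwise. Put $X=Y-v(\xi)$, where $v(\xi)=\Delta_L\sum_l\xi_l\eta_l$.

Display $X+v(\xi')$, in a fixed order, for every $\xi'\in\{0,\pm1\}^k$ with at most $L$ nonzero entries. Let $\whM$ be the answer at $\xi'=\xi$. If $\xi$ is not in the list, display $Y$ last and take that answer. This uses at most $(2ek/L)^L+1$ displays.

Let $i=i(\whM)$. If $\xi_i\ne0$, or if $\xi$ has $L$ or more nonzero entries, report $\R$. Otherwise report $[\hat\vartheta-\Delta_L,\hat\vartheta+\Delta_L]$, moving the upper (lower) endpoint to infinity if the answer at $\xi+e_i$ (at $\xi-e_i$) differs from $\whM$.

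\section{Theoretical analysis}
\label{sec:theory}

Coverage needs two assumptions.

\begin{assumption}[Gaussian data]\label{as:gauss}
$Y\sim\N(\theta,I_d)$, and the targets $\eta_1,\dots,\eta_k$ are fixed before the data are seen.
\end{assumption}

\begin{assumption}[No side channel]\label{as:side}
The data, the analyst's seed and the curator's randomness are independent. The analyst learns about the data and that randomness only through the displays.
\end{assumption}

The analyst may know $\theta$ and the protocol, and may have unlimited memory and computing power. Neither $d$ nor the probability of the selected model is restricted.

\begin{theorem}[Conditional coverage]\label{thm:valid}
Under Assumptions~\ref{as:gauss} and~\ref{as:side}, for all inputs $(\cX,\nu,q)$, every analyst, every $\theta$ and every $m$,
\[
\EE_\theta\big[\cE(\vartheta_m)\one\{\whM=m\}\big]\le\PP_\theta(\whM=m).
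\]
Hence the protocol of Section~\ref{sec:method} is valid. The protocol of Section~\ref{sec:lineup} is also valid.
\end{theorem}

Substituting into \eqref{eq:end} gives the case announced in the abstract.

\begin{corollary}
Take $\ep=1/2$, uniform $\nu$, and $\cX=\{\pm\Delta\}$ with $\Delta=\sqrt{2\log(4k/\alpha)}$. The protocol uses at most six displays on average, and $C\subseteq[\hat\vartheta-\Delta,\hat\vartheta+\Delta]$ whenever the analyst repeats her answer on both final decoys.
\end{corollary}

We measure length on analysts who in fact follow a memoryless rule, although the curator cannot assume this. The benchmark is the equal-tailed truncated normal interval of \citet{lee2016}, which knows the rule.

\begin{theorem}[Convex selection regions]\label{thm:poly}
Use the inputs \eqref{eq:dyadic}, and suppose that the analyst follows a memoryless rule $f$. Suppose that $\{x:f(Y+x\eta_i)=f(Y)\}$ is an interval with endpoints $-a<0<b$, possibly infinite, and that $\min(a,b)>2^{1-J}\Delta$. Then $C$ has length at most $8\Lambda/\min(a,b,\Delta)$. This is at most $64$ times the length of the truncated normal interval with confidence level $1-e^{-\Lambda}$.
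\end{theorem}

So for these rules memory costs at most a Bonferroni correction and a constant factor. We now show that the correction cannot be avoided. We work in the following setting.

\begin{assumption}[Orthogonal targets]\label{as:orth}
$d=k$ and $\eta_l=e_l$. The models are the pairs $(l,g)\in\{1,\dots,k\}\times\{1,\dots,B\}$, with $i(l,g)=l$, where $B$ is the number of displays allowed.
\end{assumption}

Many models share a target here, as happens when the model is a set of variables and the target is the effect of one of them.

Call a pair $(\theta,f)$ \emph{$\Delta$-stable} if, with probability at least $0.9$ under $\theta$, the memoryless rule $f$ is constant on the segment $\{Y+x\eta_{i(f(Y))}:|x|\le\Delta\}$. These are the cases in which selection should cost least. If the curator could assume that there is no memory, three runs would suffice. Indeed, by translation of Lebesgue measure,
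\[
\frac12\sum_{x=\pm\Delta_0}\one\{f(Y+x\eta_i)=f(Y)\}\,e^{x(\vartheta-\hat\vartheta)-x^2/2}
\]
satisfies the inequality of Theorem~\ref{thm:valid} for every $f$. With $\Delta_0=\sqrt{2\log(2/\alpha)}$, it gives half-length at most $\Delta_0$ with probability at least $0.9$ for all $\Delta_0$-stable pairs, whatever $k$ is.

Let $h_\Delta(k,B)$ be the infimum of the $h$ for which some valid protocol with at most $B$ displays satisfies
\[
\PP_\theta(\operatorname{diam}C\le2h)\ge3/4\quad\text{for every $\Delta$-stable pair }(\theta,f).
\]
The infimum is over all protocols, including randomized and fully interactive ones.

\begin{theorem}[The price of memory]\label{thm:minimax}
Suppose Assumptions~\ref{as:gauss}--\ref{as:orth} hold and fix $\alpha\in(0,1/4]$. Let $B\ge4$ and $N=k/\log B\to\infty$.
\begin{enumerate}
\item[(a)] If $\Delta\le\log N$, then $h_\Delta(k,B)\ge(1-o(1))\sqrt{2\log N}$. This holds even if validity is required only for analysts whose memory has three states.
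\item[(b)] If $\Delta\ge2\sqrt{\log N}$, then $h_\Delta(k,B)\le(1+o(1))\sqrt{2\log N}$.
\end{enumerate}
In particular, for $2\sqrt{\log N}\le\Delta\le\log N$,
\[
h_\Delta(k,B)=(1+o(1))\sqrt{2\log(k/\log B)}.
\]
\end{theorem}

In this range of $\Delta$, four displays are as good to first order as $\exp(k^{o(1)})$. With $B=\exp(k^\gamma)$ displays, $0<\gamma<1$, the optimal half-length is asymptotic to $\sqrt{2(1-\gamma)\log k}$. For any fixed $\Delta$, part (a) shows that bounded half-length requires $\log B\ge ck$ for some $c>0$. Conversely, the lineup with $L$ proportional to $k$ achieves bounded half-length once $\Delta$ is a large enough constant.

\section{Applications}
\label{sec:app}

\subsection{Regression chosen by eye}

Consider a fixed design with $p$ columns and Gaussian errors of known variance. The analyst may use any diagnostics to choose at most $s$ linearly independent columns and one coefficient to report. There are $k\le sp^s$ contrasts. The decoys are response vectors, and the half-length is at most $\{2s\log p+2\log(4s/\alpha)\}^{1/2}$ standard errors when she repeats her choice on both final decoys. If she reports several coefficients, Step 3(a) shows decoys for each, and Step 3(b) reuses an answer whenever $l_{n+1}$ is among them. The proof of Theorem~\ref{thm:valid} then applies to each coefficient separately.

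\subsection{Two-stage trials}

Suppose that a second stage is run on the selected treatment. Let $\cE_2(\vartheta)\ge0$ be a statistic of the new data whose conditional mean at the true value, given the first stage, is at most one. Then $\cE\cE_2$ also satisfies the inequality of Theorem~\ref{thm:valid}. Both stages can therefore be used for inference without modelling how the committee made its decision.

\section{Conclusion}

For Gaussian data and a fixed list of targets, an analyst with memory can be treated as a black box, provided that she cannot be sure which run is real. A few decoys give coverage conditional on her choice. The price is a Bonferroni-type correction, and in the setting of Theorem~\ref{thm:minimax} only exponentially many runs can remove it.

The method needs a trusted curator and an analyst who has not already seen the data. We have not treated non-Gaussian data or unknown covariance. The lower bound is a worst case over rules, and it uses models that are finer than their targets. We do not know whether it persists when the analyst reports only the target.

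\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:valid} and Proposition~\ref{prop:one}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The claims are linear in the law of the analyst's seed, so we may fix the seed. Fix $m$ and write $\eta=\eta_{i(m)}$.

Describe the outcome of Step 1 by the \emph{chain} $\gamma=(X_0,s_1,\dots,s_r)$, where $s_n=(l_n,x_n)$ and $X_n=X_{n-1}+x_n\eta_{l_n}$. For fixed steps, $X_0$ is a translate of $Y$. So, with respect to Lebesgue measure in $X_0$ and counting measure in the steps, $\gamma$ has density
\begin{equation}\label{eq:density}
p(\gamma)=q_r\,\varphi(X_r-\theta)\prod_{n=1}^r\nu(s_n\mid X_n).
\end{equation}
The whole interaction is a function of $\gamma$. By induction on $n$, the displays and answers up to the end of Step 3(a) in round $n$ depend only on $(X_0,s_1,\dots,s_n)$. In particular, they do not depend on whether the chain continues.

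Let $\gamma$ have $\whM(\gamma)=m$, and let $x\in\cR(\gamma)$. Let $\gamma\oplus x$ be the chain obtained by appending the step $(i(m),x)$. Its interaction agrees with that of $\gamma$ through the decoys of round $r$. Its real dataset is the decoy $X_r+x\eta$, which received the answer $m$. By Step 3(b), $\whM(\gamma\oplus x)=m$. Also,
\[
\frac{\varphi(X_r+x\eta-\theta)}{\varphi(X_r-\theta)}=\exp\{x(\vartheta_m-\eta^\top X_r)-x^2/2\}.
\]
Comparing \eqref{eq:evalue} with \eqref{eq:density} gives
\[
p(\gamma)\,\cE(\vartheta_m)=\sum_{x\in\cR(\gamma)}p(\gamma\oplus x).
\]
The map $(\gamma,x)\mapsto\gamma\oplus x$ is injective and leaves $X_0$ unchanged. Summing over the steps and integrating over $X_0$, we obtain $\EE_\theta[\cE(\vartheta_m)\one\{\whM=m\}]\le\PP_\theta(\whM=m)$. Markov's inequality gives \eqref{eq:valid}.

For the lineup, $(X,\xi)$ has density $\PP(\xi)\varphi(X+v(\xi)-\theta)$, and the answers to the listed displays depend only on $X$. Fix $X$ and write $i=i(m)$. Suppose that $\xi$ leads to $\whM=m$ and $\vartheta_m\notin C$. Then $\xi_i=0$, and for some sign $\varsigma$ we have $\varsigma(\vartheta_m-\hat\vartheta)>\Delta_L$, while $\xi+\varsigma e_i$ is in the list and has answer $m$. The density at $\xi+\varsigma e_i$ is at least $\lambda e^{\Delta_L^2/2}=1/\alpha$ times the density at $\xi$. The map $\xi\mapsto\xi+\varsigma e_i$ is injective, because $\xi$ is recovered by setting the $i$-th entry to zero. Summing over $\xi$ and integrating over $X$ gives \eqref{eq:valid}.
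\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We have $X_0=Y$ when $r=0$. Given $X_0$, chains have probabilities proportional to \eqref{eq:density}. Suppose that a chain has $|\eta_l^\top(X_r-\theta)|\ge\Delta$, and take the smallest such $l$. Append the step of size $\Delta$ along $\pm\eta_l$ that moves $\eta_l^\top X_r$ toward $\eta_l^\top\theta$. This multiplies \eqref{eq:density} by at least $(\ep/2k)e^{\Delta^2/2}=1/\alpha$. Distinct chains have distinct extensions, so these chains carry at most a fraction $\alpha$ of the total weight.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Let $x$ be the largest shift in $\cX\cap(0,b)$. Then $x\in\cR$ and $\min(b,\Delta)/2\le x\le\Delta$. By \eqref{eq:end},
\[
\sup C-\hat\vartheta\le\frac x2+\frac\Lambda x\le\frac{2\Lambda}{x}\le\frac{4\Lambda}{\min(b,\Delta)}.
\]
The lower endpoint is treated in the same way, which proves the first claim.

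For the second, assume by symmetry that $a\le b$. It suffices to show that the truncated normal interval has length at least $\Lambda/(8\min(a,\Delta))$. Let $S$ have density proportional to $\varphi(s+u)$ on $(-a,b)$. That interval contains $\hat\vartheta-u$ if both $\PP(S\ge0)$ and $\PP(S\le0)$ are at least $e^{-\Lambda}/2$.

Suppose first that $a\le\Delta/2$, so $a^2\le\Lambda/2$. For $u\ge0$, comparing the density at $s$ and $-s$ for $0<s<a$ gives $\PP(S\ge0)\ge e^{-2ua}/2$. This is at least $e^{-\Lambda}/2$ for $u\le\Lambda/(2a)$. Since $e^{t^2/2}\bar\Phi(t)$ is decreasing,
\[
\PP(S\ge0)\le\frac{\bar\Phi(u)}{\bar\Phi(u-a)}\le e^{-a(u-a/2)}.
\]
So $\PP(S\le0)\ge1-1/e$ for $u\ge a/2+1/a$. The length is therefore at least $(\Lambda-a^2-2)/(2a)\ge\Lambda/(8a)$, using $\Lambda\ge8$.

Suppose now that $a>\Delta/2\ge2$. For $|u|\le\sqrt\Lambda/2$, both probabilities are at least $\varphi(|u|+1)\ge e^{-\Lambda}$. The length is then at least $\sqrt\Lambda\ge\Lambda/(8\min(a,\Delta))$.
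\end{proof}

\subsection{Technical lemmas}

Throughout this subsection Assumptions~\ref{as:gauss}--\ref{as:orth} hold. When a protocol is run on a memoryless rule $f$, we have $\whM=f(Y)$. Write $i=i(\whM)$, and let $W$ be the first display that receives the answer $\whM$.

The first lemma says that intervals must be long if $W$ nearly reveals the selected coordinate.

\begin{lemma}\label{lem:tilt}
Consider a protocol that satisfies \eqref{eq:valid} for all analysts with three memory states. Run it on a random memoryless rule $f$, independent of everything else, and suppose that
\[
\PP(|W_i-Y_i|>\delta\mid Y=y)\le\lambda\quad\text{for all }y .
\]
Let $\theta\sim\N(0,\frac{\rho}{1-\rho}I_k)$ with $0<\rho<1$. Then for all $t\ne0$ and $z\ge0$,
\[
\PP(\theta_i+t\notin C)\le\alpha e^{2|t|\delta}+\lambda+\bar\Phi(z)+\alpha\lambda\exp\Big\{\frac{t^2}{2\rho}+\frac{|t|z}{\sqrt\rho}+2|t|\delta\Big\}.
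\]
\end{lemma}

\begin{proof}
\emph{Step 1: coverage holds conditional on $W$.} Fix $\theta$, $f$, $m$ and a measurable $A\subseteq\R^k$. Consider the analyst who follows $f$ until the first display $y$ with $f(y)=m$. If $y\in A$, she continues to follow $f$. Otherwise she replaces the answer $m$ by a different model, on this and all later displays. Her memory has three states: undecided, accepting and refusing.

Couple her run with the run on $f$. She selects $m$ exactly when the run on $f$ has $\whM=m$ and $W\in A$, and in that case the two runs are identical. Thus \eqref{eq:valid} gives, for the run on $f$,
\[
\EE_\theta\big[\one\{\whM=m,\,W\in A\}(\one\{\theta_i\notin C\}-\alpha)\big]\le0 .
\]
Approximate by simple functions, sum over $m$, and integrate over $(\theta,f)$. For every bounded measurable $g\ge0$ this yields
\begin{equation}\label{eq:cond}
\EE\big[g(\theta,f,\whM,W)(\one\{\theta_i\notin C\}-\alpha)\big]\le0 .
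\end{equation}

\emph{Step 2: shift the parameter.} Let $O$ consist of $Y$, $f$ and the curator's randomness. It determines $\whM$, $i$, $W$ and $C$. Given $O$, we have $\theta\sim\N(\rho Y,\rho I_k)$. The ratio of this density at $\theta+te_i$ to its value at $\theta$ is
\[
D=\exp\Big\{t\Big(Y_i-\frac{\theta_i}{\rho}\Big)-\frac{t^2}{2\rho}\Big\}.
\]
Given $O$, the variable $\log D$ is $\N(-t^2/(2\rho),\,t^2/\rho)$, and $\EE[D\mid O]=1$. Apply \eqref{eq:cond} to $g(\theta-te_{i(\whM)},f,\whM,W)$ and change variables in $\theta$, conditionally on $O$. This gives
\begin{equation}\label{eq:shifted}
\EE\big[Dg\,\one\{\theta_i+t\notin C\}\big]\le\alpha\,\EE[Dg]
\end{equation}
for every bounded $g=g(\theta,f,\whM,W)\ge0$.

\emph{Step 3: cancel the likelihood ratio.} Define $\widetilde D$ like $D$, with $W_i$ in place of $Y_i$. It is a function of $(\theta,\whM,W)$. Put
\[
\ell=\exp\Big\{-\frac{t^2}{2\rho}-\frac{|t|z}{\sqrt\rho}-|t|\delta\Big\},\qquad g=\frac{\one\{\widetilde D\ge\ell\}}{\widetilde D}\le\frac1\ell .
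\]
On the event $G=\{|W_i-Y_i|\le\delta\}$, the ratio $D/\widetilde D$ lies between $e^{-|t|\delta}$ and $e^{|t|\delta}$. Since $G$ is determined by $O$, we have $\EE[D\one_{G^c}]=\PP(G^c)\le\lambda$. Hence \eqref{eq:shifted} implies
\[
e^{-|t|\delta}\,\PP(\theta_i+t\notin C,\ G,\ \widetilde D\ge\ell)\le\alpha\big(e^{|t|\delta}+\lambda/\ell\big).
\]
Finally, $\PP(G^c)\le\lambda$ and $\PP(G,\ \widetilde D<\ell)\le\PP(D<\ell e^{|t|\delta})=\bar\Phi(z)$. Adding the three bounds proves the lemma.
\end{proof}

The second lemma constructs a stable rule whose answer cannot be obtained without nearly revealing the selected coordinate.

\begin{lemma}\label{lem:rule}
Let $k\ge3$ and $w,\delta,\Delta>0$. There is a random memoryless rule $f$ with the following properties for every $y\in\R^k$.
\begin{enumerate}
\item[(i)] With probability at least $1-2\Delta/w-2/k$, the rule is constant on $\{y+xe_{i(f(y))}:|x|\le\Delta\}$.
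\item[(ii)] For every protocol with at most $B$ displays,
\[
\PP(|W_i-Y_i|>\delta\mid Y=y)\le\frac3k+\frac{8w^2\log(Bk^2)}{\delta^2k}.
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:rule}}

We use the Mecke equation \citep[Chapter 4]{last2018}. If $\Pi$ is a Poisson process with a diffuse $\sigma$-finite intensity $\mu$, then for measurable $F\ge0$,
\[
\EE\sum_{p\in\Pi}F(p,\Pi\setminus\{p\})=\int\EE F(p,\Pi)\,\mu(dp).
\]

\begin{proof}
\emph{Construction.} Let $\Pi$ be a Poisson process of points $p=(z,u)\in\R^k\times(0,\infty)$ with Lebesgue intensity. Give each point an independent mark, uniform on the $kB$ models. Let $\psi_y$ be the density of $\N(y,w^2I_k)$. Following \citet{li2018}, define the score of $p$ at $y$ by $s_y(p)=u/\psi_y(z)$.

Put $T=\log k$. The \emph{winner} at $y$ is the point of least score among those with score at most $T$, with ties broken by the smaller $u$. Let $f(y)$ be the mark of the winner, and let $f(y)=(1,1)$ if there is no winner. Thus $f$ picks the best-fitting of many hidden templates.

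For a bounded set $K$, the function $\sup_{y\in K}\psi_y$ is integrable. So only finitely many points compete on $K$, and almost surely $f$ is defined everywhere. For fixed $y$, the set $\{p:s_y(p)\le T\}$ has measure $T$, so there is no winner with probability $1/k$. The function $\log s_y(p)$ is a convex quadratic in $y$, and the difference of two such functions is affine. Hence the set of $y$ at which a given point wins is convex.

\emph{Proof of (i).} Fix $y'$ with $\|y-y'\|=\Delta$. We bound the probability that one point has the least score at both $y$ and $y'$; compare \citet{angel2019}. The points that beat $(z,u)$ at $y$ or at $y'$ form a set of measure at most
\[
\frac{u\int\max(\psi_y,\psi_{y'})}{\min(\psi_y(z),\psi_{y'}(z))}.
\]
Apply the Mecke equation and integrate over $u$ and then $z$. The probability in question is at least
\[
\frac{\int\min(\psi_y,\psi_{y'})}{\int\max(\psi_y,\psi_{y'})}=\frac{1-\tau}{1+\tau}\ge1-2\tau\ge1-\frac\Delta w ,
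\]
where $\tau\le\Delta/(w\sqrt{2\pi})$ is the total variation distance between $\psi_y$ and $\psi_{y'}$.

Apply this to $y'=y\pm\Delta e_l$, and also require that both of these points have a winner. By convexity, one point wins on the whole segment with probability at least $1-2\Delta/w-2/k$. This holds for each $l$. The mark of the point of least score at $y$ is independent of the unmarked process, so (i) follows.

\emph{Proof of (ii).} Fix $Y=y$ and the curator's randomness. For a marked configuration $\Pi'$, let $y_b(\Pi')$ be the $b$-th display when the protocol is run on the rule built from $\Pi'$. Set $y_b(\Pi')=y$ if the protocol has already stopped.

Except with probability $1/k$, there is a winner $p^*$ at $y$. Let $\sigma$ be the index of the first display at which $p^*$ wins. Then $\sigma\le B$, since $y$ is displayed. Deleting $p^*$, or changing its mark, does not affect the answers before time $\sigma$. By induction, it does not affect $y_1,\dots,y_\sigma$ either. We use this twice.

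First, $y_\sigma$ is close to $y$. Put $R^2=8w^2\log(Bk^2)$. If $\|y_\sigma-y\|>R$, then for some $p\in\Pi$ and some $b\le B$, the display $y'=y_b(\Pi\setminus\{p\})$ satisfies
\[
\|y'-y\|>R,\qquad s_y(p)\le T,\qquad s_{y'}(p)\le T .
\]
For a fixed $y'$, the points $p$ that satisfy the last two conditions have measure
\[
T\int\min(\psi_y,\psi_{y'})\le T\int\sqrt{\psi_y\psi_{y'}}=T\exp\Big\{-\frac{\|y-y'\|^2}{8w^2}\Big\}.
\]
By the Mecke equation, the probability that $p^*$ exists and $\|y_\sigma-y\|>R$ is at most $BTe^{-R^2/(8w^2)}=T/k^2\le1/k$.

Second, condition on the unmarked process and on all marks except that of $p^*$. This determines $\sigma$, $y_\sigma$ and the answers before time $\sigma$. The mark of $p^*$, which is $\whM$, remains uniform on the $kB$ models. It equals one of the earlier answers with probability at most $1/k$, and otherwise $W=y_\sigma$. If $\|y_\sigma-y\|\le R$, then at most $R^2/\delta^2$ coordinates of $y_\sigma-y$ exceed $\delta$ in absolute value. The index $i$ is one of them with probability at most $R^2/(\delta^2k)$.

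Adding the four exceptional probabilities gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Part (a).} The class of stable pairs shrinks as $\Delta$ grows, so it suffices to take $\Delta=\log N$. Apply Lemma~\ref{lem:rule} with $w=(\log N)^2$ and $\delta=1/\log N$. Since $k\ge N$, we have $(\log k)/k\le(\log N)/N$ for large $N$. The bound in (ii) is then at most
\[
\lambda=c\,(\log N)^7/N
\]
for a universal constant $c$.

Fix $\zeta\in(0,1)$ and a protocol with at most $B$ displays that is valid for analysts with three memory states. Apply Lemma~\ref{lem:tilt} at $t$ and at $-t$, with
\[
t=\sqrt{2(1-\zeta)\log N},\qquad\rho=\frac{1-\zeta}{1-\zeta/2},\qquad z=(\log N)^{1/4}.
\]
Then $t\delta\to0$ and $\bar\Phi(z)\to0$, and the last term of the lemma is $N^{-\zeta/2+o(1)}$. Averaging over $\theta$ and $f$,
\[
\PP(\operatorname{diam}C<2t)\le\PP(\theta_i+t\notin C)+\PP(\theta_i-t\notin C)\le2\alpha+o(1)\le\tfrac12+o(1),
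\]
uniformly over protocols.

By Lemma~\ref{lem:rule}(i) and Markov's inequality, the random pair $(\theta,f)$ is $\Delta$-stable with probability $1-o(1)$. If some $h<t$ satisfied $\PP_\theta(\operatorname{diam}C\le2h)\ge3/4$ for all stable pairs, the average above would be at least $3/4-o(1)$. This is a contradiction for large $N$. Hence $h_\Delta(k,B)\ge t$ eventually, and $\zeta$ was arbitrary.

\emph{Part (b).} Suppose first that $B\le2ek+1$, so that $\log N=(1+o(1))\log k$. Use the protocol of Section~\ref{sec:method} with $q_0=0.9$, $q_1=0.1$, uniform $\nu$ and $\cX=\{\pm\Delta'\}$, where $\Delta'=\sqrt{2\log(18k/\alpha)}$. It shows three datasets if $r=0$ and at most four if $r=1$, and it is valid by Theorem~\ref{thm:valid}. For large $N$ we have $\Delta'\le\Delta$. For a stable pair, with probability at least $0.81$ we have $r=0$ and both decoys receive the answer $\whM$. By \eqref{eq:end}, the half-length is then at most $\Delta'=(1+o(1))\sqrt{2\log N}$.

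Suppose next that $B>2ek+1$. Use the lineup of Section~\ref{sec:lineup}, with the largest $L\le k$ for which $(2ek/L)^L+1\le B$. Then $L\ge1$, and $L<k$ for large $N$. Put $u=k/(L+1)$. By maximality of $L$,
\[
\frac{\log(2eu)}{u}>\frac{\log(B-1)}{k}\ge\frac1{2N}.
\]
Hence $\log(k/L)\le\log(2u)\le(1+o(1))\log N$, and
\[
\Delta_L=\sqrt{2\log\frac{40k}{\alpha L}}\le(1+o(1))\sqrt{2\log N}\le\Delta .
\]
The expected number of nonzero entries of $\xi$ is $L/20$, so there are $L$ or more with probability at most $1/20$. For a memoryless rule, $i=i(f(Y))$ is independent of $\xi$, so $\PP(\xi_i\ne0)\le1/20$. For a stable pair, the half-length is therefore $\Delta_L$ with probability at least $0.8$. The lineup is valid by Theorem~\ref{thm:valid}, which completes the proof.
\end{proof}

\end{document}
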